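# On the Timing of Budgeted Interventions in Opinion Dynamics with Unknown Susceptibilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner steers an undirected Friedkin–Johnsen network toward a target opinion. Its effort is divided among the agents in fixed proportions, and its budget pays for $k$ full-strength rounds out of every $T$. We ask whether it must know the agents' susceptibilities to decide when to spend. The answer depends on the arithmetic of $s=T/\min(k,T-k)$. If $s$ has denominator at most four, the most evenly spaced schedule has the best convergence rate for every such network and all susceptibilities. Under an explicit continued-fraction condition on $s$, no schedule has this property. The proportion of budgets meeting that condition tends to one as $T$ grows. Nevertheless, for every integer budget, the evenly spaced schedule attains more than 97% of the best rate available to an informed planner using the same proportions.

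## I. INTRODUCTION

We study when a planner with a limited budget should intervene in a social network. An intervention moves receptive agents more than resistant ones. During a pause, the receptive agents pass the change on to their neighbors and become worth addressing again. The right length of a pause therefore seems to depend on susceptibilities that the planner cannot see.

The issue arises whenever the audience of a campaign is fixed but its calendar is not, as in broadcast advertising or public health messaging.

Morărescu et al. [1] allocate a budget over agents and campaigns. For broadcasts to equally susceptible agents, they show that spending as early as possible is optimal. Fontan et al. [2] optimize campaigns in a Friedkin–Johnsen model with known susceptibilities. Paul, Cruz Juarez, Deshmukh and Savla [3], whose model we use, estimate the susceptibilities online and apply geometrically decaying inputs. They motivate estimation by the faster convergence it allows. This prompts our question: how much is that knowledge worth for timing alone?

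Evenly spaced, or *balanced*, sequences are optimal for multimodular costs [4], [5]. They also extremize the growth of certain products of $2\times2$ matrices [6], [7]. In arbitrary dimension, the closest results we know concern the spectral radius of a single period of pulsing and mixing [8]–[10]. They do not compare irregular schedules. Our main concern is the case in which $k$ does not divide $T$, so that equal spacing is impossible.

**Contributions.** For undirected networks, a fixed spatial profile and an integer budget, we prove the following. (1) The balanced schedule is optimal for all susceptibilities when $s$ has denominator at most four. (2) For asymptotically almost all budgets, there is a network on which no schedule is optimal for all susceptibilities. (3) The balanced schedule always attains at least $12\sqrt2-16>0.97$ times the optimal rate. Its relative loss is $O(1/s)$, and this order is sharp.

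Section II states the problem. Sections III, IV and V prove the three results in turn. Section VI gives examples, and Section VII lists the undecided cases.

## II. PRELIMINARIES

**Opinion Dynamics.** The model of [3] is

$$x(t)=V\big[(I-HU(t))x(t-1)+HU(t)\mathbf d\big],\qquad V=(\Lambda L+I-\Lambda)^{-1}(I-\Lambda).$$

Here $\mathbf d=d\mathbf 1$ is the target, $H=\operatorname{diag}(h_i)$ holds the susceptibilities, and $U(t)=\operatorname{diag}(u(t))$ is the input. The matrix $\Lambda$ is diagonal with entries in $(0,1)$. By an *undirected network* we mean that $L$ is the symmetric Laplacian of a connected weighted graph.

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. With $\Pi=\Lambda^{-1}-I$, the matrix $K=I+\Pi^{-1/2}L\Pi^{-1/2}$ is irreducible and Stieltjes. Hence

$$S:=K^{-1}=\Pi^{1/2}V\Pi^{-1/2}$$

is symmetric positive definite with positive entries.

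Conversely, every irreducible Stieltjes $K$ with least eigenvalue $1$ comes from a network. Take a positive eigenvector $\phi$ and set $\Pi=\operatorname{diag}(\phi_i^2)$ and $L=\Pi^{1/2}(K-I)\Pi^{1/2}$. For small $\phi$, the matrix $I-L$ is stochastic.

**Cost and Budget.** Fix a profile $\bar u>0$ with $0<h_i\bar u_i<1$ for all $i$. A *schedule* is a vector $\sigma\in[0,1]^T$, and the input is $u(t)=\sigma_t\bar u$. This covers the uniform control of [3], and its non-uniform control with a frozen estimate of $H$. The linear budget constraint is $\sum_t\sigma_t\le k$, where $k$ is an integer and $1\le k<T$.

Let $F=I-H\operatorname{diag}(\bar u)$. The error $e=\mathbf d-x$ satisfies $e(T)=W_\sigma e(0)$, where

$$W_\sigma=VF_T\cdots VF_1,\qquad F_t=(1-\sigma_t)I+\sigma_tF .$$

When the schedule is repeated, the worst-case error decays at the *rate*

$$\gamma(\sigma)=-T^{-1}\log\rho(W_\sigma),$$

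where $\rho$ is the spectral radius. In computing $\rho(W_\sigma)$ we may replace $V$ by $S$. Since $F_t=F^{1/2}\big(\sigma_tI+(1-\sigma_t)F^{-1}\big)F^{1/2}$, interventions and pauses can be exchanged:

$$\rho\big(W_\sigma(S,F)\big)=\rho\big(W_{1-\sigma}(F^{1/2}SF^{1/2},F^{-1})\big).\tag{1}$$

The *balanced schedule* of density $\omega=k/T$ is

$$\sigma^\star_t=\lfloor t\omega\rfloor-\lfloor(t-1)\omega\rfloor ,$$

and we write $\gamma_\omega$ for its rate. Its gaps, the cyclic distances between successive interventions, are $\lfloor1/\omega\rfloor$ or $\lceil1/\omega\rceil$. Its complement is a rotation of the balanced schedule of density $1-\omega$. We put

$$s=1/\min(\omega,1-\omega)\ge2 .$$

**Problem Statement.** Call a schedule *universal* if it maximizes $\gamma$ within the budget for every undirected network and every admissible $H$. (1) For which $(T,k)$ does a universal schedule exist? (2) When none exists, how much rate does a planner lose by ignoring $H$?

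## III. ANALYSIS OF BALANCED SCHEDULES

In Lemma 1 and Proposition 1, $S$ is any symmetric positive definite matrix with positive entries, and $F$ is any positive diagonal matrix. A gap of $a\ge1$ rounds corresponds to the matrix $M_a=F^{1/2}S^aF^{1/2}$.

For positive probability vectors $\mu,\nu$ and an entrywise positive matrix $M$, define

$$G_\mu(y)=\sum_i\mu_i\log\frac{y_i}{\sqrt{\mu_i}},\qquad J_{\mu\nu}(M)=\inf_{y,z>0}\big\{\log y^\top Mz-G_\mu(y)-G_\nu(z)\big\}.$$

This is the usual matrix-scaling functional, and $-J_{\mu\mu}$ is the Donsker–Varadhan functional [11]. Parts (a) and (b) below are classical; compare [12]. We write $\circ$ for the entrywise product.

**Lemma 1.**

*(a) $J_{\mu\nu}(M)=J_{\nu\mu}(M^\top)\le\log\mathbf 1^\top M\mathbf 1$, and $J_{\mu\lambda}(MM')\ge J_{\mu\nu}(M)+J_{\nu\lambda}(M')$.*

*(b) If $y\circ Mz\propto\mu$ and $z\circ M^\top y\propto\nu$, then $J_{\mu\nu}(M)=G_\mu(Mz)-G_\nu(z)$.*

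*(c) For integers $|i|<a$,*

$$J_{\mu\mu}(M_{a-i})+J_{\nu\nu}(M_{a+i})\ge2J_{\mu\nu}(M_a).$$

*In particular, $J_{\mu\mu}(M_a)$ is a convex sequence in $a$.*

*Proof.* Jensen's inequality gives $\log y^\top w\ge G_\mu(y)+G_\mu(w)$, with equality when $y\circ w\propto\mu$. Thus

$$J_{\mu\nu}(M)=\inf_{z>0}\{G_\mu(Mz)-G_\nu(z)\},$$

which gives the product inequality. The symmetry is immediate, and the upper bound follows from $y=\sqrt\mu$, $z=\sqrt\nu$.

The objective defining $J_{\mu\nu}$ is convex in $(\log y,\log z)$. The hypotheses of (b) say that its gradient vanishes, which proves (b).

If $M$ is symmetric and $\mu=\nu$, the objective is also symmetric in $y,z$. Replacing both by $\sqrt{y\circ z}$ cannot increase it, so the infimum may be taken over $y=z$. Part (c) now follows from the Cauchy–Schwarz inequality

$$(y^\top M_az)^2\le(y^\top M_{a-i}y)(z^\top M_{a+i}z).\qquad\blacksquare$$

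For denominators up to four, two probability vectors suffice to describe the balanced schedule exactly. We bound every other schedule by switching between them.

**Proposition 1 (Affine lower bound).** *Let $s\ge2$ have denominator $q\le4$. If $q=1$, put $\varrho=\rho(M_s)$. Otherwise write $s=m+\varsigma/q$ with an integer $m\ge2$ and $\varsigma=\pm1$, and put $\varrho=\rho(M_m^{q-1}M_{m+\varsigma})$. There is an affine function $\psi$ with $q\psi(s)\ge\log\varrho$ such that, for all positive integers $a_1,\dots,a_l$,*

$$\log\mathbf 1^\top M_{a_1}\cdots M_{a_l}\mathbf 1\ \ge\ \sum_j\psi(a_j).\tag{2}$$

*Proof.* If $q=1$, let $\mu=v\circ v$, where $v$ is the unit Perron vector of $M_s$. Lemma 1(b) gives $J_{\mu\mu}(M_s)=\log\varrho$. Take for $\psi$ a supporting line of $a\mapsto J_{\mu\mu}(M_a)$ at $s$. From now on, $q\in\{2,3,4\}$.

*Step 1: the two vectors.* Let $A=M_m$ and $B=M_{m+\varsigma}$. Choose $z_0>0$ with $BA^{q-1}z_0=\varrho z_0$ and $z_0^\top A^{q-1}z_0=1$. For $0\le i<q$, put $z_i=A^iz_0$ and $\mu_i=z_i\circ z_{q-1-i}$. The $\mu_i$ are probability vectors, and $\mu_i=\mu_{q-1-i}$.

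Apply Lemma 1(b) to $A$ with the pair $(z_{q-2-i},z_i)$, and to $B$ with the pair $(z_{q-1},z_{q-1})$:

$$J_{\mu_{i+1}\mu_i}(A)=G_{\mu_{i+1}}(z_{i+1})-G_{\mu_i}(z_i)\qquad(0\le i\le q-2),$$

$$J_{\mu_0\mu_0}(B)=\log\varrho+G_{\mu_0}(z_0)-G_{\mu_0}(z_{q-1}).$$

The sum telescopes. Put $\mu=\mu_0$ and $\nu=\mu_1$. The list $(\mu_i)$ is $(\mu,\mu)$, $(\mu,\nu,\mu)$ or $(\mu,\nu,\nu,\mu)$, with $\nu=\mu$ in the first case. In each case,

$$\log\varrho=J_{\mu\mu}(B)+2J_{\mu\nu}(A)+(q-3)J_{\nu\nu}(A).\tag{3}$$

*Step 2: normalization.* For integers $\epsilon$ with $m+\varsigma\epsilon\ge1$, put

$$N_\epsilon=e^{-\alpha-\beta\epsilon}M_{m+\varsigma\epsilon},\qquad f_\lambda(\epsilon)=J_{\lambda\lambda}(N_\epsilon),\qquad \chi=J_{\mu\nu}(N_0).$$

Choose $\alpha,\beta$ so that $f_\nu(0)=f_\nu(1)=0$. By Lemma 1(c), $f_\mu$ and $f_\nu$ are convex, and

$$f_\nu\ge0,\qquad f_\mu(0)\ge2\chi,\qquad f_\mu(-1)\ge2\chi.\tag{4}$$

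By (3), $g:=\log\rho(N_0^{q-1}N_1)=f_\mu(1)+2\chi$. Write $Z=\log\mathbf 1^\top N_{\epsilon_1}\cdots N_{\epsilon_l}\mathbf 1$. It suffices to find an affine $\varphi$ with $q\varphi(1/q)\ge g$ such that $Z\ge\sum_j\varphi(\epsilon_j)$ for every word $(\epsilon_j)$. By Lemma 1(a), any labels $\lambda_0,\dots,\lambda_l\in\{\mu,\nu\}$ give

$$Z\ge\sum_jJ_{\lambda_{j-1}\lambda_j}(N_{\epsilon_j}).\tag{5}$$

*Step 3: the labels.* If $g\le0$, use only $\nu$ and take $\varphi=0$.

If $f_\mu(0)\ge0$, use only $\mu$, and let $\varphi$ be the line agreeing with $f_\mu$ at $0$ and $1$. Then $f_\mu\ge\varphi$ at integers, and

$$q\varphi(1/q)=(q-1)f_\mu(0)+f_\mu(1)\ge f_\mu(0)+f_\mu(1)\ge g .$$

In the remaining case, $g>0$ and $2\chi\le f_\mu(0)<0$. Convexity gives $f_\mu(\pm j)\ge jf_\mu(\pm1)$ for $j\ge1$. Together with (4), this yields

$$f_\mu(\epsilon)\ge\epsilon(g-2\chi)\qquad\text{for all }\epsilon\ne0 .$$

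The zeros cut the word into blocks of nonzero letters, some possibly empty. Use the label $\mu$ throughout a block, including both ends, if its sum is positive. Use $\nu$ otherwise.

A zero adjacent to $i\in\{0,1,2\}$ blocks labeled $\mu$ contributes at least $i\chi$ to (5), by (4). Assign $\chi$ to each of those blocks. A block with sum $b\ge1$ then receives at least

$$2\chi+b(g-2\chi)\ge bg .$$

A block with sum $b\le0$ receives at least $0\ge bg$. So $\varphi(\epsilon)=g\epsilon$ works. $\blacksquare$

Let $\Omega$ be the set of densities $\omega\in(0,1)$ for which $s$ has denominator at most four.

**Theorem 1 (Universal schedules).** *Let $\omega\in\Omega$. On every undirected network and for every admissible $H$, each schedule $\sigma$ of any length with average at most $\omega$ satisfies $\gamma(\sigma)\le\gamma_\omega$. In particular, the balanced schedule is universal when $k/T\in\Omega$.*

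*Proof.* Raising $\sigma$ decreases $W_\sigma$ entrywise, so assume that its average is exactly $\omega$. By (1), it suffices to treat $\omega=1/s$ for arbitrary $S,F$ as in Proposition 1. One period of the balanced schedule then has $qs$ rounds and spectral radius $\varrho$.

Repeat $\sigma$ a total of $p$ times, and replace its entries by independent Bernoulli variables $\xi_t$ with the same means. Then $\mathbb EW_\xi=W_\sigma^p$. Moreover,

$$F^{1/2}W_\xi SF^{1/2}=M_{a_1}\cdots M_{a_l},$$

where $l=1+\sum_t\xi_t$ and $\sum_ja_j=pT+1$. Jensen's inequality and (2) give

$$\log\mathbf 1^\top F^{1/2}W_\sigma^pSF^{1/2}\mathbf 1\ \ge\ \mathbb E\sum_j\psi(a_j)=\frac{pT}{s}\psi(s)+O(1).$$

Dividing by $pT$ and letting $p\to\infty$ gives $-\gamma(\sigma)\ge(\log\varrho)/(qs)=-\gamma_\omega$. $\blacksquare$

## IV. DEPENDENCE ON THE SUSCEPTIBILITIES

We next show that the budgets of Theorem 1 are exceptional. Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. Define

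$$\delta_0=\langle s\rangle,\qquad\delta_{i+1}=\langle1/\delta_i\rangle,$$

stopping at zero. These are the remainders in the nearest-integer continued fraction of $s$.

We first work with an auxiliary problem. For an integer sequence $\mathbf a$, a positive diagonal matrix $D$ and a nonnegative rectangular matrix $Y$, put

$$P(\mathbf a)=\rho\Big(\prod_jY^\top D^{a_j}Y\Big)=\rho\Big(\prod_jD^{a_j}YY^\top\Big).$$

Call $\mathbf a$ *$b$-minimal* if its entries are at least $b$ and, for every $(D,Y)$, it minimizes $P$ among such sequences of the same length and sum.

**Lemma 2.** *Let $\mathbf a$ be $b$-minimal with mean $m+\varsigma\delta$, where $m$ is an integer, $\varsigma=\pm1$ and $0<\delta\le1/2$. Then:*

*(a) every entry of $\mathbf a$ is $m$ or $m+\varsigma$;*

*(b) there is a $0$-minimal sequence with mean $1/\delta-1$;*

*(c) if $m\ge b+1$, then $\delta\ge1/5$.*

*Proof.* Let $k$ be the length of $\mathbf a$, and let $r=k\delta$.

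(a) For $D=\operatorname{diag}(1,2)$ and $Y=(1,1)^\top$, we have $P=\prod_j(1+2^{a_j})$. If two entries differ by at least two, moving one unit from the larger to the smaller strictly lowers $P$.

(b) By (a), exactly $r$ entries equal $m+\varsigma$. Let $a'_1,\dots,a'_r$ count the entries $m$ between them, cyclically. The mean of $\mathbf a'$ is $1/\delta-1$.

Given $(D',Y')$ and $\eta>0$, take $D=\operatorname{diag}(\eta^\varsigma I,\eta^{-\varsigma}I)$. Form $Y$ by stacking positive multiples of $D'^{1/2}$ and $Y'^\top$, chosen so that

$$Y^\top D^mY=D'+\eta Y'Y'^\top,\qquad Y^\top D^{m+\varsigma}Y=\eta D'+Y'Y'^\top .$$

As $\eta\to0$, $P(\mathbf a)$ tends to the value of $P(\mathbf a')$ for $(D',Y')$. The same holds for every rearrangement of $\mathbf a$. These rearrangements produce all nonnegative integer sequences with the length and sum of $\mathbf a'$. Hence $\mathbf a'$ is $0$-minimal.

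(c) Suppose that $k\ge5r+1$. Let $C$ be the unsigned $4\times3$ incidence matrix of the path on vertices $0,1,2,3$. For $R>4^k$, put

$$w=(0,1,6,21),\quad c=(0,1,6,6),\quad D=\operatorname{diag}(R^{\varsigma w_v}),\quad Y=D^{-m/2}\operatorname{diag}(R^{-c_v/2})\,C .$$

Writing $a_j=m+\varsigma\epsilon_j$, we have

$$P(\mathbf a)=\rho\Big(\prod_j\operatorname{diag}(R^{\epsilon_jw_v-c_v})\,CC^\top\Big).$$

The matrix $CC^\top$ is tridiagonal. Its entries on the three diagonals are at least $1$, and its row sums are at most $4$. The product is therefore a sum over walks that move at most one vertex per step. The exponent of $R$ is the sum of the following rewards.

| letter $\epsilon$ | vertex 0 | vertex 1 | vertex 2 | vertex 3 |
|---|---|---|---|---|
| $1$ | $0$ | $0$ | $0$ | $15$ |
| $0$ | $0$ | $-1$ | $-6$ | $-6$ |
| $-1$ | $0$ | $-2$ | $-12$ | $-27$ |

By (a), the word of $\mathbf a$ consists of zeros and $r$ ones. Consider the closed walk that is at vertex $\max(0,3-i)$ when the nearest one is at cyclic distance $i$. It earns at least $15r-12r-2r=r$. Thus $P(\mathbf a)\ge R^r$.

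Now consider the word

$$(1,0,-1,1,0,0)\ (1,0,0,0,0)^{r-1}\ 0^{\,k-5r-1}.\tag{6}$$

It has the same length and sum, and the corresponding entries are at least $m-1\ge b$. A walk that collects the reward $15$ is at a vertex $\ge2$ one step before and after. It is at a vertex $\ge1$ two steps before and after. We charge each collection to these losses:

- A collection at position 1 charges $1,6,6,2$ to positions $-1,0,2,3$, for a total of $15$.
- A collection at position 4 charges $10$ and $5$ to positions 3 and 5, for a total of $15$.
- Any other collection charges $1,6,6,1$ to its four surrounding positions, for a total of $14$.

Only positions 3 and 5 can be charged twice, and only when position 4 is collected. Their losses are then at least $12$ and $6$, which cover both charges.

So a closed walk on $p$ repetitions of (6) earns at most $p(r-1)$. The trace of the $p$th power of the product is at most $4\cdot4^{kp}R^{p(r-1)}$. Hence (6) has $P\le4^kR^{r-1}<R^r$, contradicting minimality. $\blacksquare$

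**Theorem 2 (No universal schedule).** *Suppose that $0<\delta_i<1/5$ for some $i\ge1$, or that $0<\delta_0<1/5$ and $s>5/2$. Then there is an undirected network on which every schedule within the budget is strictly suboptimal for some admissible $H$. The proportion of $k\in\{1,\dots,T-1\}$ satisfying this hypothesis tends to $1$ as $T\to\infty$.*

*Proof.* *Step 1: no sequence of mean $s$ is $2$-minimal.* Otherwise, Lemma 2(b) gives $0$-minimal sequences with means $t_i=1/\delta_{i-1}-1\ge1$, and $\langle t_i\rangle=\delta_i$. Lemma 2(c) then excludes $0<\delta_i<1/5$ for $i\ge1$. If $s>5/2$, it excludes this for $i=0$ as well.

*Step 2: beating one binary schedule.* Let $\sigma$ be binary with $k$ ones. We find a Stieltjes matrix $K=S^{-1}$ and a diagonal $F\ge0$ for which another such schedule has strictly smaller spectral radius. Assume first that $k\le T/2$, and let $\mathbf a$ list the gaps of $\sigma$.

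If some gap is $1$, another is at least $3$. Take $K=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and $F=\operatorname{diag}(1,0)$. Then $\rho(W_\sigma)=\prod_j\frac12(1+3^{-a_j})$, and moving one round between those two gaps lowers it.

Otherwise, Step 1 gives $(D,Y)$ for which another sequence with entries at least $2$ has smaller $P$. For large $\tau$, take $F=\operatorname{diag}(0,I)$ and

$$K=\begin{pmatrix}D^{-1}&-\tau Y\\-\tau Y^\top&\tau^3I\end{pmatrix},\qquad S=\begin{pmatrix}E&\tau^{-2}EY\\\tau^{-2}Y^\top E&\tau^{-3}I+\tau^{-4}Y^\top EY\end{pmatrix},$$

where $E=(D^{-1}-YY^\top/\tau)^{-1}$. The matrix $K$ is Stieltjes.

Expand the lower right block of $S^a$ for $a\ge2$. The term whose intermediate indices all lie in the first block is $\tau^{-4}Y^\top E^aY$. All other terms are $O(\|D\|^a\tau^{-6})$. Therefore

$$\tau^4(S^a)_{22}=Y^\top D^aY+O(\|D\|^{a+1}/\tau).\tag{7}$$

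Thus $\tau^{4k}\rho(W)$ tends to $P$ for both schedules, and the strict inequality holds for large $\tau$.

By continuity, $F$ may be taken positive. Identity (1) then handles $k>T/2$, since $F^{-1/2}KF^{-1/2}$ is again Stieltjes.

*Step 3: one network.* Take the direct sum of these matrices $K$ over the finitely many binary schedules with $k$ ones, and extend each $F$ by zeros. Subtract a small constant from every off-diagonal entry of the sum, and add a small multiple of $I$ to each $F$. All the strict inequalities persist.

Scale $K$ to have least eigenvalue $1$, and scale each $F$ to have diagonal entries in $(0,1)$. This multiplies both sides of each inequality by the same factor. By Section II, we obtain one undirected network and admissible matrices $H$.

To exclude all remaining schedules, take $F=I/2$. Then $\rho(W_\sigma)=\prod_t(1-\sigma_t/2)\ge2^{-k}$, with equality only for binary schedules with $k$ ones.

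*Step 4: counting budgets.* The set of real $s>2$ with $0<\delta_i<1/5$ for some $i\ge1$ is open. The map $\delta\mapsto\langle1/\delta\rangle$ sends the ordinary continued fraction $[0;n_1,n_2,\dots]$ to $[0;n_2,n_3,\dots]$ if $n_2\ge2$, and to $[0;n_3+1,n_4,\dots]$ if $n_2=1$. So the set contains every irrational with unbounded partial quotients, and hence almost every $s>2$ [13].

The corresponding densities form an open subset of $(0,1)$ of measure one. The proportion of grid points $k/T$ in such a set tends to one. $\blacksquare$

*Remark 1.* For $T=19$ and $k=6$, Step 2 produces a weighted path of seven agents. On it, for a suitable $H$, the gaps $(4,3,2,4,3,3)$ beat the balanced gaps $(4,3,3,3,3,3)$.

## V. CONTROL WITHOUT PARAMETER ESTIMATION

Exact optimality usually needs information about the system. We now bound what that information can gain.

**Theorem 3 (Cost of ignoring the susceptibilities).** *For every undirected network, every admissible $H$ and all integers $1\le k<T$, each schedule $\sigma$ within the budget satisfies*

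$$\gamma(\sigma^\star)\ \ge\ \frac{2}{1+\sqrt{1+1/(4\lfloor s\rfloor)}}\ \gamma(\sigma)\ \ge\ (12\sqrt2-16)\,\gamma(\sigma).$$

*Proof.* Let $\omega_1<\omega_2$ be consecutive points of $\Omega$ with $\omega_1\le\omega\le\omega_2$, and write $\omega=\theta\omega_1+(1-\theta)\omega_2$. Their values of $s$, say $s'<s''$, are consecutive fractions with denominator at most four. Hence $\omega_1,\omega_2$ are Farey neighbors, $s''-s'\le1/4$, and we may choose them so that $s'\ge\lfloor s\rfloor$. The ratio $\omega_2/\omega_1$ equals $s''/s'$ or $1+(s''-s')/(s''(s'-1))$. In either case,

$$\omega_2/\omega_1\le1+1/(4\lfloor s\rfloor).\tag{8}$$

*The balanced rate.* For two Farey neighbors, one period of the balanced schedule of their mediant is the concatenation of their periods. This is the standard factorization of Christoffel words [14]. Iterating it shows that $\sigma^\star$ is a concatenation of periods for $\omega_1$ and $\omega_2$. These occupy fractions $\theta$ and $1-\theta$ of the rounds.

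The period matrices of two Farey neighbors are simultaneously similar to symmetric positive definite matrices. This holds for densities $0$ and $1$, because $(S,SF)$ is similar to $(S,S^{1/2}FS^{1/2})$. It passes to mediants, because for positive definite $A,B$,

$$(A,BA)\sim(A,A^{1/2}BA^{1/2}),\qquad(BA,B)\sim(B^{1/2}AB^{1/2},B).$$

For such matrices, the spectral norm equals the spectral radius. Submultiplicativity gives

$$\gamma(\sigma^\star)\ge\theta\gamma_{\omega_1}+(1-\theta)\gamma_{\omega_2}.\tag{9}$$

*The competing rate.* Theorem 1 gives $\gamma_{\omega_2}\ge\gamma(\sigma)$. Next, repeat $\sigma$ a total of $p$ times and append idle rounds to reach length $T_p=\lceil pk/\omega_1\rceil$. The result has average at most $\omega_1$. Since $V$ is stochastic, Theorem 1 gives

$$e^{-T_p\gamma_{\omega_1}}\le\|W_\sigma^p\|_\infty .$$

Letting $p\to\infty$ yields $\gamma_{\omega_1}\ge(\omega_1/\omega)\gamma(\sigma)$. Substituting both bounds in (9),

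$$\frac{\gamma(\sigma^\star)}{\gamma(\sigma)}\ \ge\ 1-\frac{(\omega_2-\omega)(\omega-\omega_1)}{\omega(\omega_2-\omega_1)}\ \ge\ \frac{2}{1+\sqrt{\omega_2/\omega_1}}$$

whenever $\gamma(\sigma)>0$. The middle expression is smallest at $\omega=\sqrt{\omega_1\omega_2}$. Now apply (8) and $\lfloor s\rfloor\ge2$. $\blacksquare$

*Remark 2 (Terminal error and online planners).* Suppose that all entries of $e(0)$ have the same strict sign. Any schedule, including one produced by feedback or learning, leaves

$$\|e(T)\|_\infty\ge\|W_\sigma\|_\infty\min_i|e_i(0)|\ge e^{-T\gamma(\sigma)}\min_i|e_i(0)| .$$

For fixed $k/T$, the matrix $W_{\sigma^\star}$ is a power of a fixed positive matrix, so it leaves error $O(e^{-T\gamma_\omega})$. Theorems 1 and 3 therefore also compare terminal error exponents.

*Remark 3 (The order $1/s$ is sharp).* Take $k=6$ and $T=6m+1$ with $m\ge3$, and use $(D,Y)$ from Lemma 2(c). Then $\|D\|=R^{21}$ and $\|Y\|\le2$, so the constant in (7) is independent of $R$. The matrices $Y^\top D^aY$ with $|a-m|\le1$ are $3\times3$, with norm $O(R^{15})$.

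Put $\tau=R^{21m+c_0}$ for a large absolute constant $c_0$, and let $R\to\infty$. The error in (7) changes the characteristic polynomials of both products by $o(1)$. The schedule $\sigma'$ given by (6) thus satisfies

$$T\gamma(\sigma')\ge T\gamma(\sigma^\star)+\log R-O(1).$$

After normalizing $S$, we also have $T\gamma(\sigma^\star)\le24\log\tau+T\log\rho(S)=O(m\log R)$. By continuity in $F$, the balanced schedule can lose a fraction $c/m$ of the optimal rate, for an absolute constant $c>0$.

## VI. EXAMPLES

**Comparison with Related Work.** The early spending of [1] and the geometric schedule of [3] are both nonincreasing. No nonincreasing schedule has a constant-factor guarantee for the terminal error exponent.

Let $T=mk$, $\pi=(2^{-m},1-2^{-m})^\top$ and $V=\frac12(I+\mathbf 1\pi^\top)$. This is the undirected network with $\Pi=\operatorname{diag}(\pi)$ and $L=\Pi-\pi\pi^\top$. Take $e(0)=\mathbf 1$ and the limiting value $F=\operatorname{diag}(1/2,0)$; the errors depend continuously on $F$. Since $(V^m)_{11}\le2^{1-m}$, the balanced schedule leaves error at most $2^{-m(k-1)}$.

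A nonincreasing schedule exceeds $1/2$ only during an initial stretch of at most $2k$ rounds. Each of those rounds retains at least a quarter of $e_1$. Each later round retains at least a fraction $1-\sigma_t\ge4^{-\sigma_t}$ of $\pi^\top e$. The final error is therefore at least $2^{-m-6k}$. As $k\to\infty$, the exponent is at most $6/m$ times the balanced one.

**A Directed Network.** Theorem 1 fails for directed graphs. Let $Q$ be the cyclic permutation of three agents, with $L=I-Q$ and $\Lambda=I/2$. Then $V=(4I+2Q+Q^2)/7$.

The numbers $v_a=(V^a)_{11}$ tend to $1/3$, but $v_5=5594/16807<1/3$. A bounded log-convex sequence is nonincreasing, so $v_{m-1}v_{m+1}<v_m^2$ for some $m\ge2$. For $F$ near $\operatorname{diag}(1/2,0,0)$, the gaps $(m-1,m+1)$ then beat $(m,m)$.

## VII. CONCLUSIONS

On undirected networks with a fixed spatial profile, one schedule is optimal for all susceptibilities at certain budgets, while at almost all budgets no such schedule exists. Even so, knowing the susceptibilities recovers less than 3% of the optimal rate. Any larger benefit from estimation must come from changing the profile or the peak intensity.

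Our classification is incomplete. For $s=m\pm1/q$ with $m\ge3$, a universal schedule exists when $q\le4$ and does not exist when $q\ge6$. We have not decided $q=5$. Nor have we decided the other ratios that escape both theorems, such as the Fibonacci ratios $13/5,\ 21/8,\dots$. The best constant in Theorem 3 is also open.
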